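# Sharp tensor rank bounds for semilinear heat equations with nonsmooth nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the hierarchical Tucker ranks of solutions to $\partial_tf=\Delta f+g(f)$ on the $d$-dimensional torus can become. Let $g$ be Lipschitz, affine near $+\infty$ and near $-\infty$, and of finite local Sobolev exponent $s$. For initial conditions with dimension-independent derivative bounds, rank $d^{\,\varepsilon^{-2/(s+2)-o(1)}}$ suffices for accuracy $\varepsilon$ in $L^2$. The exponent $2/(s+2)$ cannot be lowered for any such $g$, any positive time, or any choice of dimension tree, even when the initial condition has only $O(d)$ separable terms. For $g(f)=\max(f,0)$, small $\varepsilon$ and $d\ge\varepsilon^{-5}$, the required rank is $d^{\Theta(\varepsilon^{-4/7})}$, and the lower bound persists, in relative error, for bounded initial conditions of rank two. Hence tree tensor formats do not overcome the curse of dimensionality for this class of equations, although neural networks do. We also construct a randomized step-truncation scheme for every $L$-Lipschitz $g$ and Lipschitz initial condition. Its error on $[0,T]$ is at most $e^{LT}$ times the best rank-$r$ approximation error plus $\eta$, at a cost polynomial in $d$, $r$, $1/\eta$ and the Lipschitz norm of the initial condition.

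**Keywords:** High-dimensional PDEs · Hierarchical Tucker format · Step-truncation methods · Rank lower bounds · Curse of dimensionality

## 1 Introduction

We study the semilinear heat equation

$$\frac{\partial f}{\partial t}=\Delta f+g(f),\qquad f(\cdot,0)=f_0,\tag{1}$$

for $0\le t\le T$ on the flat torus $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$. The nonlinearity $g:\mathbb R\to\mathbb R$ is Lipschitz with constant $L$. A grid with $n$ points per variable has $n^d$ unknowns, whereas a hierarchical Tucker (HT) tensor with ranks at most $r$ has $O(dnr+dr^3)$ parameters [2].

Rodgers, Dektor and Venturi [1] analyzed rank-adaptive *step-truncation* methods, which follow each time step by a tensor truncation. For Lipschitz vector fields, they showed that a stable scheme keeps its order if the rank is raised until the truncation error is comparable to the local error. This leaves two questions about the cost. How large are the ranks of the solution to a nonlinear equation in high dimension? And can the solution be computed at a cost governed by those ranks, when the nonlinearity cannot be evaluated by tensor arithmetic?

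On the first question, [1, Section 3.1] takes the decay of the singular values as a hypothesis. Low-rank approximability has been proved for several classes of linear problems [6, 8]. Lower bounds are known for balls in Sobolev spaces [9], but the extremal functions there need not be solutions with simple data. Equation (1) is a natural test case. Its linear part does not increase ranks, and it can be solved at polynomial cost by multilevel Picard sampling [12] and approximated by neural networks of polynomial size [13].

On the second question, computed ranks have been compared with best approximation ranks for linear parabolic and Schrödinger equations [3, 4, 7]. Dolbeault, Sachsenmaier and Zoccolan [5] obtained such a comparison for step-truncation of nonlinear matrix equations, assuming that the vector field increases ranks by a bounded factor up to a source term. Interpolatory integrators [10, 11] handle general pointwise nonlinearities, but we know of no guarantee for them that is polynomial in $d$.

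In this paper we answer both questions for (1) with nonsmooth $g$. Suppose that $g$ is affine near $\pm\infty$ and has local Sobolev exponent $s<\infty$. For initial conditions with dimension-independent derivative bounds, we show that the worst-case rank at accuracy $\varepsilon$ behaves like

$$d^{\,\varepsilon^{-2/(s+2)+o(1)}}.$$

The lower bound holds along a sequence $\varepsilon\to0$, for all $d\ge\varepsilon^{-5}$, at any prescribed time $T>0$ and for all dimension trees. If $g$ is piecewise smooth, it holds for all small $\varepsilon$, and the two bounds on the logarithm of the rank agree up to a constant factor. The upper bound comes from discarding high Fourier modes. Thus, in the worst case, optimizing over all tensors and all trees gains at most a fixed power over a linear method when $g$ is piecewise smooth.

Low rank of the initial condition does not prevent this. If $g$ has a corner at an equilibrium, as $\max(f,0)$ does, the lower bound holds in relative error for bounded initial conditions of rank two. Finally, we show that the rank of the solution is the only obstruction: for any Lipschitz $g$ and Lipschitz data, a sampled step-truncation scheme attains the best rank-$r$ error, up to the factor $e^{LT}$ and an arbitrarily small additive term, at polynomial cost.

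Several ingredients come from other areas. Turning a lower bound on polynomial degree into a lower bound on rank is the principle of the pattern matrix method [14]; see also [15]. Expander graphs are a standard way to handle all variable orderings at once [16]. We also use the central limit theorem of Meckes for Laplace eigenfunctions [17] and an integration by parts due to Bourdaud [18]. Our sampled truncation adapts the Kushilevitz–Mansour algorithm [19] to the hierarchical SVD [2], and it is close to the learning algorithm for matrix product states in [20].

Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats rank-two initial conditions. Section 6 analyzes the step-truncation scheme, and Section 7 discusses examples. A one-dimensional regularity lemma is proved in Appendix A.

## 2 Low-rank approximation of time-dependent functions

We equip $\Omega$ with the uniform probability measure, and write $\mathbb E$ for integration and $\|\cdot\|_2$ for the $L^2$ norm. Constants $c,C>0$ may depend on $g$, $T$ and the parameters $\sigma$, $B$ below, but never on $d$ or $\varepsilon$.

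For $\alpha\subset\{1,\dots,d\}$, a function $v\in L^2(\Omega)$ is a kernel in the variables $(x_\alpha,x_{\alpha^c})$. We denote its rank by $\operatorname{rank}_\alpha v$. Given a binary dimension tree, $\mathcal H_r$ is the set of $v$ with $\operatorname{rank}_\alpha v\le r$ at every node $\alpha$. We set

$$r_\varepsilon(w)=\min\{r:\ \|w-v\|_2\le\varepsilon\text{ for some dimension tree and some }v\in\mathcal H_r\}.$$

Call $\alpha$ *balanced* if $d/3\le|\alpha|\le2d/3$. Every tree has a balanced node, found by descending to the larger child. Our lower bounds use only one balanced set, so they also apply to tensor trains in any ordering and to the canonical format.

Let $P_t=e^{t\Delta}$. The solution to (1) satisfies

$$f(t)=P_tf_0+\int_0^tP_{t-t'}\,g(f(t'))\,dt'.\tag{2}$$

Fourier expansion gives

$$\|P_tw-w\|_2\le t^{1/2}\|\nabla w\|_2,\qquad\|\nabla P_tw\|_2\le t^{-1/2}\|w\|_2.\tag{3}$$

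If $\tilde f$ satisfies (1) with a residual $R$, then Gronwall's inequality gives

$$\|f(t)-\tilde f(t)\|_2\le e^{Lt}\Big(\|f(0)-\tilde f(0)\|_2+\int_0^t\|R\|_2\,dt'\Big).\tag{4}$$

The same estimate holds in the maximum norm. Comparing $f$ with zero and with its translates yields

$$\|f(t)\|_\infty\le e^{Lt}\big(\|f_0\|_\infty+t|g(0)|\big),\qquad\|\nabla f(t)\|_\infty\le e^{Lt}\|\nabla f_0\|_\infty.\tag{5}$$

Arrays of partial derivatives $D^iw$ are always measured in the Euclidean norm. This norm is multiplicative under tensor products, and

$$\|D^iw\|_2^2=\sum_{n\in\mathbb Z^d}|n|^{2i}|\hat w(n)|^2.$$

Let $\mathcal G$ be the class of Lipschitz functions that are affine on $(-\infty,-b]$ and on $[b,\infty)$ for some $b$. For $g\in\mathcal G$ define

$$s=\sup\{\sigma:\ g\in H^\sigma_{\rm loc}(\mathbb R)\}\in[1,\infty].$$

Thus $s=\infty$ exactly when $g\in C^\infty$.

We say that $g\in\mathcal G$ has a *jump of order* $q\ge1$ if $g\in C^{q-1}\setminus C^q$ and $g$ is $C^\infty$, up to the endpoints, on each of finitely many closed intervals covering $\mathbb R$. In this case $s=q+\frac12$.

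## 3 Upper bounds on the solution rank

We first need derivative bounds that are uniform in $d$.

**Lemma 1 (Dimension-independent regularity).** *Let $g$ be Lipschitz and $j\ge0$. If $j\ge1$, assume that $g',\dots,g^{(j)}$ are bounded and Hölder continuous with exponent $1/4$. If $\|D^if_0\|_\infty\le B$ for $1\le i\le j+2$, then $\|D^if(t)\|_\infty\le C$ for the same $i$ and all $t\le T$.*

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. For an array-valued function $w$, put

$$V_t[w](x)=\mathbb E_\xi\big|w(x+\sqrt{2t}\,\xi)-P_tw(x)\big|^2.$$

We have $DP_tw=(2t)^{-1/2}\mathbb E_\xi[w\otimes\xi]$ and $D^2P_tw=(2t)^{-1}\mathbb E_\xi[w\otimes(\xi\xi^{\rm T}-I)]$, with $w$ evaluated at $x+\sqrt{2t}\,\xi$. Bessel's inequality and the Gaussian Poincaré inequality therefore give

$$|D^iP_tw|^2\le t^{-i}V_t[w]\quad(i=1,2),\qquad V_t[w]\le2t\|Dw\|_\infty^2.\tag{6}$$

For $1\le i\le j$, the chain rule reads

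$$D^i[g(f)]=\sum_{l=1}^ig^{(l)}(f)\,A_{i,l}.\tag{7}$$

Here $A_{i,l}$ is a sum of tensor products, with permuted indices, of $l$ derivatives of $f$ whose orders add up to $i$. The number of terms depends only on $i$.

The first derivative of $f$ is bounded by (5). If the derivatives up to order $i\le j$ are bounded, then so is (7). Differentiating (2) and using $\|DP_tw\|_\infty\le t^{-1/2}\|w\|_\infty$ then bounds $D^{i+1}f$. By induction we reach order $j+1$.

It follows that the $A_{j,l}$ have bounded derivatives, so $V_t[A_{j,l}]\le Ct$. Hölder continuity and Jensen's inequality give $V_t[g^{(l)}(f)]\le CV_t[f]^{1/4}\le Ct^{1/4}$. Hence $V_t[D^jg(f)]\le Ct^{1/4}$. For $j=0$ this follows directly from (6). Thus $|D^2P_tD^jg(f)|\le Ct^{-7/8}$. This is integrable in $t$, and (2) bounds $D^{j+2}f$. ∎

**Theorem 1 (Upper bound).** *Let $g\in\mathcal G$. Assume either that $g\in H^\sigma_{\rm loc}$ with $1\le\sigma<\infty$, or that $g$ has a jump of order $q$ and $\sigma=q+\frac12$. If $\|D^if_0\|_\infty\le B$ for $1\le i\le\sigma+3$, then for all $0<\varepsilon\le1$ and $t\le T$,*

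$$r_\varepsilon(f(t))\le d^{\,C\varepsilon^{-2/(\sigma+2)}}.$$

*This rank suffices on every dimension tree.*

*Proof.* Let $k=\lfloor\sigma\rfloor+1\ge2$. Since $g\in H^{k-1}_{\rm loc}$, Lemma 1 applies with $j=k-2$. Thus $Df,\dots,D^kf$ are bounded, and $\|\Delta f\|_2=\|D^2f\|_2\le C$.

For bounded $\phi\in L^2(\mathbb R)$, set $\Gamma(y)=\int_0^y\phi^2$. Integration by parts gives

$$\|\phi(f)\nabla f\|_2^2=-\mathbb E[\Gamma(f)\Delta f]\le C\|\phi\|_{L^2(\mathbb R)}^2.\tag{8}$$

Fix a smooth function $g_\infty$ that equals $g$ outside a compact set. For $\omega\ge1$, write $g-g_\infty=g_1+g_2$, where $g_1$ contains the frequencies $|\xi|\le\omega$ and $g_2$ contains the others. Then

$$\|g_1\|_{H^k}\le C\omega^{k-\sigma},\qquad\|g_2'\|_{L^2}\le C\omega^{1-\sigma}.$$

In the case of a jump, these bounds hold because the Fourier transform of $g-g_\infty$ is $O((1+|\xi|)^{-q-1})$.

Apply (7) to $g_1$ with $i=k$. Bound the term $l=k$ by (8), and the other terms by the Sobolev embedding on $\mathbb R$. Applying (8) also to $g_2'$, we obtain

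$$\|D^k[(g_\infty+g_1)(f)]\|_2\le C\omega^{k-\sigma},\qquad\|D[g_2(f)]\|_2\le C\omega^{1-\sigma}.$$

Let $\Pi_{>\omega}$ be the projection onto the Fourier modes with $|n|>\omega$. The last two bounds give $\|\Pi_{>\omega}g(f(t))\|_2\le C\omega^{-\sigma}$. By (2),

$$\|\Pi_{>\omega}f(t)\|_2\le B\omega^{-k-2}+C\omega^{-\sigma}\int_0^te^{-\omega^2(t-t')}dt'\le C\omega^{-\sigma-2}.$$

An integer vector with $|n|\le\omega$ satisfies $\sum_i|n_i|\le\omega^2$. There are at most $(2d+1)^{\omega^2}\le d^{3\omega^2}$ such vectors, and each Fourier mode is separable. It remains to take $\omega=C\varepsilon^{-1/(\sigma+2)}$. ∎

## 4 Lower bounds on the solution rank

We construct an initial condition $z$ for which the solution is nearly a function of $z$ alone. That function inherits the singularities of $g$, and its high frequencies are almost orthogonal to all low-rank tensors.

### 4.1 The initial condition

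There is $c>0$ such that, for every large even $d'$, some simple cubic graph on $d'$ vertices has at least $c|A|$ edges leaving each vertex set $A$ with $|A|\le d'/2$ [21]. Take such a graph on $\{1,\dots,d'\}$, where $d'$ is the largest even number less than $d$. Let $\mathcal E$ be its edge set and $m=|\mathcal E|$, so that $d\le m\le3d/2$. Define

$$z(x)=\frac2{\sqrt m}\sum_{\{i,j\}\in\mathcal E}\cos x_i\cos x_j.\tag{9}$$

Then $\mathbb Ez=0$, $\|z\|_2=1$ and $\Delta z=-2z$. Also $\|D^iz\|_\infty^2\le36+4\cdot2^i$ for $i\ge1$, so Theorem 1 applies to $z$. We write $f^z$ for the solution with $f_0=z$.

**Lemma 2 (Gaussian approximation).** *We have $\big\||\nabla z|^2-2\big\|_2\le Cd^{-1/2}$. The law of $z$ is within $Cd^{-1/2}$, in total variation, of the law of a standard Gaussian $Z$.*

*Proof.* The function

$$|\nabla z|^2=\frac4m\sum_i\sin^2x_i\,\Big(\sum_{j:\{i,j\}\in\mathcal E}\cos x_j\Big)^2$$

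has mean $-\mathbb E[z\Delta z]=2$. The summands are bounded, and each is independent of all but at most nine others. This proves the first claim.

For the second claim we follow [17]. For continuous $\psi:\mathbb R\to[0,1]$, Stein's equation $\phi'(y)-y\phi(y)=\psi(y)-\mathbb E\psi(Z)$ has a solution with $|\phi'|\le2$ [22]. Integration by parts gives $2\mathbb E[z\phi(z)]=\mathbb E[\phi'(z)|\nabla z|^2]$. Hence

$$|\mathbb E\psi(z)-\mathbb E\psi(Z)|=\big|\mathbb E\big[\phi'(z)(1-\tfrac12|\nabla z|^2)\big]\big|\le Cd^{-1/2}.\qquad∎$$

**Lemma 3 (Correlation with low-rank tensors).** *Let $d$ be large, let $\alpha$ be balanced, and let $\operatorname{rank}_\alpha v\le r$. For real $\xi$ with $1\le|\xi|\le d^{1/5}$,*

$$\big|\mathbb E[v\,e^{\mathrm i\xi z}]\big|\le\big(\sqrt r\,d^{-c\xi^2}+e^{-c\xi^2}\big)\|v\|_2.$$

*Proof.* At least $cd$ edges join $\alpha$ to its complement. Among them, greedily select a set $\mathcal M$ of disjoint edges such that no edge of the graph joins two different members of $\mathcal M$. Each choice excludes at most 13 edges, so $|\mathcal M|\ge cd$.

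Freeze all variables not covered by $\mathcal M$. Put $\kappa=2\xi/\sqrt m$, so that $|\kappa|\le d^{-1/4}$. Every edge outside $\mathcal M$ now contains at most one free variable. Therefore $e^{\mathrm i\xi z}$ equals

$$\prod_{\{i,j\}\in\mathcal M}e^{\mathrm i\kappa\cos x_i\cos x_j}\tag{10}$$

times unimodular functions of single variables. These factors do not change the singular values across $\alpha$.

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of one factor in (10). Then $\sum_n\lambda_n^2=1$. This factor is within $\kappa^2/2$ of the kernel $1+\mathrm i\kappa\cos x_i\cos x_j$, whose nonzero singular values are $1$ and $|\kappa|/2$. Hence $|\kappa|/4\le\lambda_1\le|\kappa|$.

The singular values of (10) are the products $\prod_{e\in\mathcal M}\lambda_{n_e}$. Their squares form a product probability distribution on the multi-indices $(n_e)$. Under this distribution, the number $N$ of nonzero $n_e$ is binomial, with mean

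$$\bar N\ge|\mathcal M|\kappa^2/16\ge c\xi^2.$$

By Chernoff's bound, the terms with $N\le\bar N/2$ form a kernel of Hilbert–Schmidt norm at most $e^{-\bar N/16}$. The remaining terms form a kernel of operator norm at most $|\kappa|^{\bar N/2}\le d^{-\bar N/8}$.

The restriction of $v$ has rank at most $r$, so its nuclear norm is at most $\sqrt r$ times its $L^2$ norm. Pair it with the two kernels and average over the frozen variables. ∎

### 4.2 Reduction to one space variable

Let $u$ be the solution of linear growth to

$$u_t=\nu(t)u_{\zeta\zeta}+g(u),\qquad u(0,\zeta)=\zeta,\qquad\nu(t)=2e^{-4t},\tag{11}$$

on the real line. Comparison with translates gives $e^{-Lt}\le u_\zeta\le e^{Lt}$. The proof of Lemma 1 applies to (11), with $P_{t-t'}$ replaced by the heat semigroup at time $\int_{t'}^t\nu$. In particular, $u_{\zeta\zeta}$ is bounded.

The function $U(t,y)=u(t,e^{-2t}y)$ solves $U_t=2U_{yy}-2yU_y+g(U)$. Consequently $U(t,z(x))$ satisfies (1) with residual $U_{yy}(t,z)(2-|\nabla z|^2)$. Lemma 2 and (4) give

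$$\|f^z(T)-U(T,z)\|_2\le Cd^{-1/2}.\tag{12}$$

Since $c\le U_y\le C$ and $z$ has mean zero and variance one, we also have $c\le\|f^z(T)\|_2\le C$ for large $d$.

Put $W(y)=(2\pi)^{-1/2}e^{-y^2/2}U(T,y)$, and define

$$\hat W(\xi)=\int W(y)e^{-\mathrm i\xi y}dy,\qquad b(\omega)^2=\int_{\omega\le|\xi|\le2\omega}|\hat W(\xi)|^2d\xi.$$

These quantities do not depend on $d$. The next lemma, proved in Appendix A, says that diffusion gains no more than two derivatives over $g$.

**Lemma 4 (Roughness of the profile).** *Let $g\in\mathcal G$ with $s<\infty$. For each $\sigma>s$ there are arbitrarily large $\omega$ with $b(\omega)\ge\omega^{-\sigma-2}$. If $g$ has a jump of order $q$, then $b(\omega)\ge c\,\omega^{-q-5/2}$ for all large $\omega$.*

**Theorem 2 (Lower bound).** *Let $g\in\mathcal G$ with $s<\infty$, and let $T>0$ and $\sigma>s$. There is a sequence of values $\varepsilon\to0$ for which*

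$$r_{2\varepsilon}(f^z(T))\ge d^{\,c\,\varepsilon^{-2/(\sigma+2)}}\qquad\text{for all }d\ge\varepsilon^{-5}.\tag{13}$$

*If $g$ has a jump of order $q$, then (13) holds with $\sigma=q+\frac12$ for all sufficiently small $\varepsilon$.*

*Proof.* By Lemma 4, take a large $\omega$ with $b(\omega)\ge c_0\omega^{-\sigma-2}$, and set $\varepsilon=c_0\omega^{-\sigma-2}/6$. Since $\sigma\ge1$, we have $\omega\le C\varepsilon^{-1/3}$. For $d\ge\varepsilon^{-5}$, it follows that $2\omega\le d^{1/5}$ and $\omega^{1/2}d^{-1/4}\le C\varepsilon^{13/12}$.

Define the test function

$$\Psi(y)=\int_{\omega\le|\xi|\le2\omega}\phi(\xi)e^{-\mathrm i\xi y}d\xi,\qquad\phi=\overline{\hat W}/b(\omega).$$

On this frequency band, $\phi$ has $L^2$ norm one and $L^1$ norm at most $\sqrt{2\omega}$. Using Plancherel's identity, we get

$$\mathbb E[U(T,Z)\Psi(Z)]=b(\omega),\qquad\mathbb E|\Psi(Z)|^2\le3,\qquad|\Psi|\le\sqrt{2\omega}.$$

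By Lemma 2, we can couple $z$ and $Z$ so that they differ with probability at most $Cd^{-1/2}$. Both $U(T,z)$ and $U(T,Z)$ have bounded second moments. The Cauchy–Schwarz inequality then gives

$$\|\Psi(z)\|_2\le2,\qquad\big|\mathbb E[U(T,z)\Psi(z)]-b(\omega)\big|\le C\omega^{1/2}d^{-1/4}.$$

Let $v\in\mathcal H_r$, for any tree, satisfy $\|v-f^z(T)\|_2\le2\varepsilon$. By (12),

$$|\mathbb E[v\,\Psi(z)]|\ge6\varepsilon-4\varepsilon-C\varepsilon^{13/12}\ge\varepsilon.$$

On the other hand, $\|v\|_2\le C$, and Lemma 3 at a balanced node gives

$$|\mathbb E[v\,\Psi(z)]|\le C\omega^{1/2}\big(\sqrt r\,d^{-c\omega^2}+e^{-c\omega^2}\big).$$

For large $\omega$, the second term contributes at most $\varepsilon/2$. Hence $\sqrt r\ge d^{\,c\omega^2-1}$, which implies (13). ∎

Theorems 1 and 2 together identify the exponent.

**Corollary 1 (Sharp rank exponent).** *Let $g\in\mathcal G$ and $T>0$. With $d=\lceil\varepsilon^{-5}\rceil$,*

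$$\limsup_{\varepsilon\to0}\frac{\log\log\big(3+r_\varepsilon(f^z(T))\big)}{\log(1/\varepsilon)}=\frac2{s+2},$$

*where the right-hand side is zero if $s=\infty$. If $g$ has a jump of order $q$, then for all small $\varepsilon$ and all $d\ge\varepsilon^{-5}$,*

$$c\,\varepsilon^{-4/(2q+5)}\log d\le\log r_\varepsilon(f^z(T))\le C\,\varepsilon^{-4/(2q+5)}\log d.$$

## 5 Rank generation from rank-two initial conditions

The function $z$ has $O(d)$ separable terms. We now show that the equation can generate it from an initial condition of the form

$$f_0(x)=\cos(\lambda x_d)\sum_{i<d}\varphi_i(x_i)+\text{const}.\tag{14}$$

Such a function has rank at most two for every $\alpha$. Indeed, by symmetry we may assume $d\notin\alpha$, and then all slices in $x_\alpha$ lie in the span of $1$ and $\sum_{i\in\alpha}\varphi_i$.

The idea is to encode the graph in fine oscillations of the $\varphi_i$. The nonlinearity takes the absolute value of their sum, and diffusion averages the result.

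**Lemma 5 (Encoding the graph in an additive function).** *Let $d$ be large and $t_*=d^{-19}$. There are a number $c_*$ and a trigonometric polynomial $w=\sum_{i<d}w_i(x_i)$ of degree at most $d^C$ such that*

$$\|w\|_\infty+|c_*|\le Cd^{18},\qquad\big\|P_{t_*}|w|-c_*-z\big\|_2\le Cd^{-1/2}.$$

*Proof.* Number the edges $e=1,\dots,m$, and let $K=\{\pm1,\dots,\pm2m\}$. Let $\chi_e$ be the odd function on $K$ with $\chi_e(2e)=1$, $\chi_e(2e-1)=-1$, and value zero at the other positive integers. Then

$$\sum_{k,l\in K}\chi_e(k)\chi_{e'}(l)\,|k+l|=4\sum_{k,l>0}\chi_e(k)\chi_{e'}(l)\min(k,l)=4\delta_{ee'}.\tag{15}$$

Put $\mu_i=\sum_{e\ni i}\chi_e$, so that $\mu_i$ is odd and $|\mu_i|\le1$. Let $p=d^{-8}$. For fixed $x$, consider independent random variables $X_i$, $i<d$, with

$$\mathbb P(X_i=k)=p\big(1+\mu_i(k)\cos x_i\big)\quad(k\in K),\qquad\mathbb P(X_i=0)=1-4mp.$$

Let $\Phi(x)$ be the expectation of $|\sum_iX_i|$. We split it according to the set $J=\{i:X_i\ne0\}$.

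* The contribution of $|J|\le1$ does not depend on $x$, because each $\mu_i$ is odd.
* For $J=\{i,j\}$, the terms containing only one cosine cancel under $(k,l)\mapsto(-k,-l)$. By (15), the nonconstant part is $4p^2(1-4mp)^{d-3}\cos x_i\cos x_j$ if $\{i,j\}\in\mathcal E$, and zero otherwise.
* The contribution of $|J|\ge3$ is at most $(4mpd)^3\cdot2md\le Cp^2$.

Let $\beta=2\sqrt m\,p^2(1-4mp)^{d-3}$, which is of order $d^{-31/2}$. We have shown that, uniformly in $x$,

$$\Phi(x)/\beta=c_*+z(x)+O(d^{-1/2}),\qquad0\le c_*\le2md/\beta\le Cd^{18}.\tag{16}$$

Next we realize these laws by step functions. Divide the circle into $\ell=d^{28}$ equal cells. On the cell with left endpoint $x_i^0$, let $S_i$ take each value $k\in K\cup\{0\}$ on an interval whose relative length is $\mathbb P(X_i=k)$, evaluated at $x_i^0$. Set $S=\beta^{-1}\sum_{i<d}S_i(x_i)$.

Let $\mathcal A$ denote averaging over the product cells. On the cell with corner $x^0$ we have $\mathcal A|S|=\Phi(x^0)/\beta$. Since $|\nabla z|\le C$, (16) gives $\mathcal A|S|=c_*+z+O(d^{-1/2})$.

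The Poincaré inequality on a cube gives $\|(I-\mathcal A)v\|_2\le2\ell^{-1}\|\nabla v\|_2$ in every dimension. By (3) and duality,

$$\big\|P_{t_*}(I-\mathcal A)|S|\big\|_2\le2\ell^{-1}t_*^{-1/2}\|S\|_2\le Cd^{-1/2}.$$

Since $P_{t_*}z=e^{-2t_*}z$, both asserted estimates hold with $S$ in place of $w$.

Finally, each $S_i/\beta$ has total variation at most $d^C$. Its Fejér mean of a suitable degree, polynomial in $d$, is therefore within $d^{-2}$ of it in $L^2$ and has no larger maximum norm. Take these means as the $w_i$. ∎

**Proposition 1 (Generation of $z$).** *Let $g$ be Lipschitz, with $g(y)=\gamma_0y+\gamma_1|y|+O(1)$ on $\mathbb R$ and $\gamma_1>0$. For large $d$ there is a trigonometric polynomial $f_0$ of the form (14), with degree and maximum norm at most $d^C$, such that*

$$\|f(T)-f^z(T)\|_2\le Cd^{-1/2}.$$

*Proof.* Take $w$, $c_*$ and $t_*$ from Lemma 5, and put $M=1+\|w\|_\infty+|c_*|$. For an integer $\lambda\ge2/t_*$, define

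$$f_0=\frac{\pi\lambda^2}{2\gamma_1}\cos(\lambda x_d)\,w-c_*,\qquad H(t)=P_tf_0+c_*=\frac{\pi\lambda^2}{2\gamma_1}e^{-\lambda^2t}\cos(\lambda x_d)\,P_tw.$$

We have $\int_0^{t_*}\|P_tf_0\|_\infty\,dt\le CM$, uniformly in $\lambda$. By (2) and Gronwall's inequality, $\|f(t)-H(t)\|_\infty\le CM$ for $t\le t_*$. Hence $g(f)=\gamma_0H+\gamma_1|H|+O(M)$, and (2) becomes

$$f(t_*)=-c_*+(1+\gamma_0t_*)H(t_*)+\int_0^{t_*}\lambda^2e^{-\lambda^2t}\,P_{t_*-t}\big(\tfrac\pi2|\cos\lambda x_d|\big)\,P_{t_*-t}|P_tw|\,dt+O(Mt_*).$$

Here $Mt_*\le C/d$. The times $t>1/\lambda$ contribute $O(Me^{-\lambda})$ to the integral.

For $t\le1/\lambda$, the two spatial factors in the integrand satisfy

$$\big\|P_{t_*-t}\big(\tfrac\pi2|\cos\lambda x_d|\big)-1\big\|_2\le Ce^{-\lambda^2t_*},\qquad\big\|P_{t_*-t}|P_tw|-P_{t_*}|w|\big\|_2\le2\lambda^{-1/2}\|\nabla w\|_2.$$

The second bound follows from (3), applied to $w$ and to $|w|$. The two factors depend on disjoint sets of variables, so their $L^2$ norms multiply.

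Since $\|\nabla w\|_2\le d^C$, we can choose $\lambda$ to be a fixed power of $d$ so large that these errors, and also $H(t_*)$, are $O(d^{-1/2})$. Then, in $L^2$,

$$f(t_*)=P_{t_*}|w|-c_*+O(d^{-1/2})=z+O(d^{-1/2}).$$

By (2), $\|f^z(t_*)-z\|_2\le Ct_*$. Applying (4) on $[t_*,T]$ completes the proof. ∎

**Theorem 3 (Lower bounds for rank-two initial conditions).** *Let $T>0$.*

*(a) Let $g\in\mathcal G$ have $s<\infty$ and different slopes at $+\infty$ and $-\infty$. Then the conclusions of Theorem 2 hold for $r_\varepsilon(f(T))$, for a trigonometric polynomial $f_0$ of the form (14) with degree and maximum norm at most $d^C$.*

*(b) Let $g$ be Lipschitz, with $g(y)=\gamma_0y+\gamma_1|y|+O(y^2)$ as $y\to0$ and $\gamma_1\ne0$. For all small $\varepsilon$ and all $d\ge\varepsilon^{-5}$, there is a trigonometric polynomial $f_0$ of the form (14), of degree at most $d^C$, such that*

$$\|f_0\|_\infty+\|\nabla f_0\|_\infty\le1,\qquad\|f(T)\|_2\ge d^{-C},\qquad r_\varepsilon\big(f(T)/\|f(T)\|_2\big)\ge d^{\,c\,\varepsilon^{-4/7}}.$$

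*Proof.* In (a) we can write $g(y)=\gamma_0y+\gamma_1|y|+O(1)$ with $\gamma_1\ne0$. In both parts, replacing $f$ by $-f$ and $g(y)$ by $-g(-y)$ lets us assume $\gamma_1>0$. Part (a) then follows from Proposition 1 and Theorem 2, because $Cd^{-1/2}\le\varepsilon$.

For (b), let $g_0(y)=\gamma_0y+\gamma_1|y|$, which has a jump of order one. Let $F$ be the solution given by Proposition 1 for $g_0$, and let $F^z$ be the solution for $g_0$ that starts at $z$. By (5), $\|F(t)\|_\infty+\|\nabla F(t)\|_\infty\le d^C$ for $t\le T$.

Take $f_0=\theta F(0)$ with $\theta>0$ small. Since $g_0$ is positively homogeneous, $\theta F$ satisfies (1) with a residual $O(\theta^2d^{2C})$. For $\theta$ a sufficiently high fixed power of $1/d$, the bound on $f_0$ holds, and (4) gives

$$\|f(T)/\theta-F^z(T)\|_2\le Cd^{-1/2}.$$

In particular, $c\theta\le\|f(T)\|_2\le C_0\theta$ for some $C_0\ge1$. An approximation of $f(T)$ with relative error $\varepsilon$ therefore yields an approximation of $F^z(T)$ with the same ranks and error at most $2C_0\varepsilon$. Now apply Theorem 2 with $C_0\varepsilon$ in place of $\varepsilon$. ∎

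## 6 Convergence of a sampled step-truncation scheme

In this section $g$ is any Lipschitz function and the dimension tree is fixed. We count real arithmetic operations, evaluations of $g$, $f_0$ and elementary functions, and draws of uniform or Gaussian random variables. Symmetric eigenvalue problems are charged cubic cost.

### 6.1 Truncation from point samples

A *sampler with bound $A$* for a real function $a$ is a randomized procedure that, given $x$, returns a number $\tilde a(x)\in[-A,A]$ with mean $a(x)$. Different calls are independent.

Fix a degree $n$, a threshold $0<\tau\le A$ and a sample size $S$. We define a truncation $\mathfrak T(a)$ by traversing the tree from the leaves to the root.

1. At a leaf $\alpha$, let $\mathcal W_\alpha$ be the space of real trigonometric polynomials of degree at most $n$. At a node with children $\alpha_1,\alpha_2$, let $\mathcal W_\alpha=\mathcal U_{\alpha_1}\otimes\mathcal U_{\alpha_2}$. Let $\mathbf b$ be the vector of functions in an orthonormal basis of $\mathcal W_\alpha$.

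2. If $\alpha$ is not the root, estimate the matrix
$$G=\mathbb E\big[\mathbf b(x_\alpha)\mathbf b(x_\alpha')^{\rm T}\,\tilde a(x_\alpha,x_{\alpha^c})\,\tilde a(x'_\alpha,x_{\alpha^c})\big]$$
by the symmetrized mean $\tilde G$ of $S$ new samples. Here $x_\alpha$, $x_\alpha'$ and $x_{\alpha^c}$ are independent and uniform. Let $\mathcal U_\alpha\subset\mathcal W_\alpha$ correspond to the eigenvectors of $\tilde G$ with eigenvalue above $2\tau^2$, keeping at most $A^2/\tau^2$ of them.

3. At the root, estimate the coefficient vector $\mathbb E[\mathbf b\,\tilde a]$ from $S$ new samples, and return the corresponding function.

The output is an HT tensor with ranks at most $A^2/\tau^2$. Every $\mathcal W_\alpha$ has dimension at most $Q=\max(2n+1,A^4/\tau^4)$. The procedure uses $O(dS)$ calls to the sampler, and its remaining cost is polynomial in $d$, $Q$ and $S$.

**Lemma 6 (Error of the sampled truncation).** *Let $0<\rho<1$ and $S\ge2dQ^2A^4/(\rho\tau^4)$. With probability at least $1-\rho$, the following holds for all $r$ and all real $u\in H^1(\Omega)$ with $\|u\|_2\le A$:*

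$$\|\mathfrak T(a)-u\|_2\le\|a-u\|_2+\operatorname{dist}(u,\mathcal H_r)+\frac{\|\nabla u\|_2}n+\big(7dA\tau\sqrt r\big)^{1/2}+\tau.$$

*Proof.* Condition on the earlier nodes. Since $\mathbb E|\mathbf b|^2\le Q$, the mean square Frobenius error of $\tilde G$ is at most $A^4Q^2/S$. The mean square error at the root is at most $A^2Q/S$. By Markov's inequality and a union bound, with probability at least $1-\rho$ we have $\|\tilde G-G\|\le\tau^2$ at every non-root node and an error at most $\tau$ at the root. We work on this event.

Regard $a$ as an operator from functions of $x_{\alpha^c}$ to functions of $x_\alpha$. Then $G$ is the compression of $aa^*$ to $\mathcal W_\alpha$, so it is positive semidefinite with trace at most $A^2$. Each eigenvalue of $\tilde G$ above $2\tau^2$ corresponds to an eigenvalue of $G$ above $\tau^2$. Hence the cap in step 2 discards none of them. It follows that

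$$\|a^*\phi\|_2\le\sqrt3\,\tau\|\phi\|_2\qquad\text{for all }\phi\in\mathcal W_\alpha\ominus\mathcal U_\alpha.\tag{17}$$

Let $\Pi_0$ be the orthogonal projection onto the tensor product of the leaf spaces $\mathcal W_\alpha$. Let $\Pi$ be the orthogonal projection onto the root space. Processing a node $\alpha$ replaces the factor $\mathcal W_\alpha$ of the current product space by $\mathcal U_\alpha$. Thus $\Pi_0-\Pi$ is a sum of fewer than $2d$ terms. The term for $\alpha$ is the projection onto $\mathcal W_\alpha\ominus\mathcal U_\alpha$, tensored with an orthogonal projection in the variables $x_{\alpha^c}$. By (17), it maps $a$ to a kernel of operator norm at most $\sqrt3\,\tau$ across $\alpha$. Therefore

$$|\langle v,(\Pi_0-\Pi)a\rangle|\le2\sqrt3\,d\tau\sqrt r\,\|v\|_2\qquad\text{for all }v\in\mathcal H_r.\tag{18}$$

Since $\mathcal H_r$ is a cone, the distance from $u$ to $\mathcal H_r$ can be computed using only those $v$ with $\|v\|_2\le A$. For such $v$, put $v_0=\Pi_0v\in\mathcal H_r$. Then $\|u-v_0\|_2\le\|u-v\|_2+\|\nabla u\|_2/n$.

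Let $R=a-\Pi a$. Orthogonality and (18) give

$$\begin{aligned}\|\Pi a-u\|_2^2&=\|a-u\|_2^2-\|R\|_2^2+2\langle u-v_0,R\rangle+2\langle v_0,R\rangle\\&\le\|a-u\|_2^2+\|u-v_0\|_2^2+7dA\tau\sqrt r.\end{aligned}$$

Take square roots, take the infimum over $v$, and add the error at the root. ∎

### 6.2 Global error and cost

Assume that $\|f_0\|_\infty+\|\nabla f_0\|_\infty\le M$, where $M\ge1$. By (5), the solution takes values in $[-M_1,M_1]$, with $M_1=e^{LT}(M+T|g(0)|)$. Let $\bar g$ agree with $g$ on this interval, and extend it continuously by constants.

With $h=T/N$ and $t_k=kh$, define

$$a_0=f_0,\qquad F_k=\mathfrak T(a_k),\qquad a_{k+1}=P_h\big(a_k+h\,\bar g(F_k)\big).\tag{19}$$

As in [5], the tensor passed to the nonlinearity is distinct from the accumulated state. Here the accumulated state is neither truncated nor formed. It is accessed through the sampler

$$\tilde a_k(x)=f_0\big(x+\sqrt{2t_k}\,\xi\big)+h\sum_{j<k}\bar g\Big(F_j\big(x+\sqrt{2(t_k-t_j)}\,\xi\big)\Big),\tag{20}$$

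where $\xi$ is a standard Gaussian vector. This requires only point values of $f_0$ and of the stored tensors $F_j$. The sampler has a bound $A=CM$, which we take to be at least $M_1$.

**Theorem 4 (Quasi-optimal integration at polynomial cost).** *Let $g$ be $L$-Lipschitz and let $f_0$ be as above. Given $r\ge1$ and $\eta,\rho\in(0,1)$, the parameters in (19) can be chosen so that, with probability at least $1-\rho$,*

$$\max_{0\le k\le N}\|F_k-f(t_k)\|_2\le e^{LT}\sup_{0\le t\le T}\operatorname{dist}(f(t),\mathcal H_r)+\eta.$$

*The total cost is polynomial in $d$, $r$, $M$, $1/\eta$ and $1/\rho$.*

*Proof.* For $t_j\le t'\le t_{j+1}\le t_k$, equations (2), (3) and (5) give

$$\|P_{t_k-t'}g(f(t'))-P_{t_k-t_j}g(f(t_j))\|_2\le L\|f(t')-f(t_j)\|_2+L\sqrt h\,\|\nabla f(t_j)\|_2\le CM\sqrt h.$$

Put $e_k=\|F_k-f(t_k)\|_2$. The function $\bar g$ is $L$-Lipschitz and satisfies $\bar g(f)=g(f)$. Comparing (19) with (2), we obtain

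$$\|a_k-f(t_k)\|_2\le Lh\sum_{j<k}e_j+CM\sqrt h.$$

Apply Lemma 6 at each step, conditionally on the preceding steps, with failure probability $\rho/(N+1)$. Let $\delta$ denote the supremum in the statement. With probability at least $1-\rho$, for every $k$,

$$e_k\le Lh\sum_{j<k}e_j+\delta+\Big[CM\big(\sqrt h+n^{-1}\big)+\big(7dA\tau\sqrt r\big)^{1/2}+\tau\Big].$$

Choose

$$N=\lceil CM^2/\eta^2\rceil,\qquad n=\lceil CM/\eta\rceil,\qquad\tau=\frac{c\,\eta^2}{dM\sqrt r},$$

with constants that make the bracket at most $e^{-LT}\eta$. The discrete Gronwall inequality proves the error bound.

With these choices, $Q$ and the least admissible $S$ are polynomially bounded. So is the cost of each call to (20), and hence the total cost. ∎

The theorem makes no assumption on the ranks of $g(f)$, on the decay of singular values, or on the component of the vector field normal to a tensor manifold.

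## 7 Applications

**Nonlinearities with a corner.** The function $g(f)=\max(f,0)$ appears in the valuation of counterparty risk [23] and has a jump of order one. For the initial condition (9), small $\varepsilon$ and $d\ge\varepsilon^{-5}$, Corollary 1 gives rank $d^{\Theta(\varepsilon^{-4/7})}$. By Theorems 1 and 4, scheme (19) reaches accuracy $\varepsilon$, with any fixed success probability less than one, at cost $d^{O(\varepsilon^{-4/7})}$. Its cost on this problem is thus bounded by a fixed power of the cost of any algorithm that outputs an HT tensor of the same accuracy.

The same conclusions hold for the ignition nonlinearity $(f-\vartheta)_+(1-f)$, $0<\vartheta<1$, continued affinely for $f\ge2$. Theorem 3(b) applies to it after subtracting the constant $\vartheta$ from $f$.

**Comparison with neural networks.** For globally Lipschitz $g$, it is shown in [13] that ReLU networks of size polynomial in $d$ and $1/\varepsilon$ approximate $f(T)$ in $L^2$ of a cube, provided the initial conditions have such approximations on $\mathbb R^d$ in a polynomially weighted maximum norm. Our initial conditions meet this requirement. They are sums of $O(d)$ products of at most two univariate trigonometric polynomials of polynomial degree and size.

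By contrast, Theorem 3(b) with $\varepsilon=d^{-1/5}$ gives bounded rank-two initial conditions for which absolute accuracy $d^{-C}$ requires rank at least $\exp(d^{4/35})$ when $d$ is large. Gaps between neural networks and tensor networks are known for constructed functions, such as quantum states [24]. Here the gap is produced by a parabolic equation from data that both formats represent efficiently.

**Scope.** For smooth $g\in\mathcal G$, Theorem 1 gives rank $d^{\varepsilon^{-o(1)}}$ for data with dimension-independent bounds on all derivatives, and we do not prove a matching lower bound. Our lower bounds concern tensor formats in the original coordinates. Theorem 4 is a complexity statement, and the degree of its polynomial has not been optimized.

## Appendix A: Proof of Lemma 4

Let $k=\lfloor s\rfloor+1$ and $\sigma_0=\max(1,s-\frac14)$, so that $g\in H^{\sigma_0}_{\rm loc}$. By the Sobolev embedding, $g$ satisfies the hypotheses of Lemma 1 with $j=k-2$. Thus the derivatives $\partial_\zeta^iu$, $1\le i\le k$, of the solution to (11) are bounded.

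Since $u_\zeta\ge c$, each $u(t,\cdot)$ is a diffeomorphism of $\mathbb R$. By the chain rule and interpolation, composition with it or with its inverse preserves $H^\sigma_{\rm loc}$ for $0\le\sigma\le k$, uniformly in $t$.

**Regularity of $u_t$.** Write $\mathcal X^\sigma=L^\infty_{\rm loc}((0,T];H^\sigma_{\rm loc})$. We use the following interior smoothing property. If $v\in\mathcal X^0$ and $v_t-\nu v_{\zeta\zeta}\in\mathcal X^\sigma$ with $\sigma\ge0$, then $v\in\mathcal X^{\sigma'}$ for all $\sigma'<\sigma+2$. This follows by repeatedly multiplying by a cutoff and applying Duhamel's formula with the bound $\|P_t\|_{H^a\to H^{a+\theta}}\le Ct^{-\theta/2}$ for $0\le\theta<2$.

Since $g(u)\in\mathcal X^{\sigma_0}$, we get $u\in\mathcal X^{\sigma_0+7/4}$. Hence $u_{\zeta\zeta}$, $u_t$ and $1/u_\zeta$ lie in $\mathcal X^{\sigma_0-1/4}$. Differentiating (11) in time, in the sense of distributions, gives

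$$(u_t)_t-\nu(u_t)_{\zeta\zeta}=\nu'u_{\zeta\zeta}+\frac{u_t}{u_\zeta}\,\partial_\zeta[g(u)].$$

Because $\sigma_0-\frac14>\frac12$, the space $H^{\sigma_0-1/4}_{\rm loc}$ is an algebra whose elements are multipliers of $H^{\sigma_0-1}_{\rm loc}$. The right-hand side therefore lies in $\mathcal X^{\sigma_0-1}$. A second application of the smoothing property gives $u_t\in\mathcal X^{\sigma_0+3/4}\subset\mathcal X^{s+1/2}$.

By (11), $u_t$ is continuous in time as a distribution in $\zeta$. The bound thus holds at $t=T$ as well:

$$\nu(T)\,u_{\zeta\zeta}(T,\cdot)+g(u(T,\cdot))\in H^{s+1/2}_{\rm loc}.\tag{21}$$

**General $g$.** Suppose that, for some $\sigma>s$, we had $b(\omega)<\omega^{-\sigma-2}$ for all large $\omega$. Choose $\sigma'$ with $s<\sigma'<\min(\sigma,k,s+\frac12)$. Summing over dyadic $\omega$ gives $W\in H^{\sigma'+2}$, and so $u(T,\cdot)\in H^{\sigma'+2}_{\rm loc}$. By (21), $g(u(T,\cdot))\in H^{\sigma'}_{\rm loc}$. Composing with the inverse of $u(T,\cdot)$ yields $g\in H^{\sigma'}_{\rm loc}$, which contradicts the definition of $s$.

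**Jump of order $q$.** In this case $H^{s+1/2}_{\rm loc}=H^{q+1}_{\rm loc}\subset C^q$. The function $g(u(T,\cdot))$ is $C^{q-1}$ and piecewise $C^q$, and its $q$-th derivative has a jump because $u_\zeta>0$. By (21), $W$ is $C^{q+1}$ and piecewise $C^{q+2}$, and $W^{(q+2)}$ jumps at some point $y_0$. Thus

$$W(y_0+y)=\pi_0(y)+\beta_0\,y_+^{q+2}+o(|y|^{q+2})\qquad(y\to0),$$

where $\beta_0\ne0$ and $\pi_0$ is a polynomial of degree at most $q+2$. Since $W$ is bounded, the remainder is $O(|y|^{q+2})$ on all of $\mathbb R$.

Take a nonzero smooth $\phi\ge0$ supported in $[1,2]$, and let $\psi(y)=\int\phi(\xi)e^{-\mathrm i\xi y}d\xi$. This is a Schwartz function whose moments all vanish. Dominated convergence gives

$$\omega^{q+3}\int W(y_0+y)\,\psi(\omega y)\,dy\ \longrightarrow\ \beta_0\int_0^\infty y^{q+2}\psi(y)\,dy=\beta_0\,(q+2)!\int\frac{\phi(\xi)}{(\mathrm i\xi)^{q+3}}\,d\xi\ne0.$$

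The function $\psi(\omega\,\cdot)$ has $L^2$ norm $C\omega^{-1/2}$, and its frequencies lie in $\omega\le|\xi|\le2\omega$. By Plancherel's identity, the integral on the left has modulus at most $C\omega^{-1/2}b(\omega)$. Hence $b(\omega)\ge c\,\omega^{-q-5/2}$ for all large $\omega$. ∎
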